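# Locally Ideal Mixed-Integer Models of Sublinear Size for Two Classes of Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

The standard locally ideal Mixed Integer Programming (MIP) formulations of a piecewise linear function with $N$ pieces have $\Omega(N)$ variables and constraints in total, even when only $O(\log N)$ variables are binary. We break this linear bound for the epigraphs of two classes of functions on a fixed polytope in $\mathbb R^n$, keeping every vertex of the relaxation integral in the binary variables. Concave functions with rational data of polylogarithmic length have such formulations of size $O(\sqrt{N\log N})$. Interpolants of a $C^2$ function with nonsingular Hessian on quasi-uniform triangulations have them of size $O(\sqrt N)$ for $n=1$, $O(\sqrt N\log N)$ for $n=2$ and $O(N^{1-1/n})$ for $n\ge3$. Both constructions also accept real data, for which the exponent $1/2$ cannot be lowered. For arbitrary univariate functions we prove a worst-case lower bound of $N/4$ inequalities, valid for every binary encoding, provided that no two vertices of the relaxation differ only in auxiliary continuous variables.

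*Key words:* Mixed Integer Programming, Piecewise Linear Functions, Ideal Formulations, Extended Formulations

## 1. Introduction

A MIP formulation is *locally ideal* if every vertex of its Linear Programming (LP) relaxation satisfies the integrality requirements (Padberg 2000). Vielma, Ahmed and Nemhauser (2010) compare six formulations of piecewise linear functions and show that five have this property. Strength therefore does little to tell them apart, and on functions with many pieces their experiments favor the formulations with few binary variables and constraints. This raises the question of how small a locally ideal formulation can be.

The logarithmic models of that paper and of Vielma and Nemhauser (2011) use about $\log_2N$ binary variables for $N$ pieces. However, they keep a continuous variable for every vertex of the subdivision, as do the later models of Huchette and Vielma (2019, 2023). For univariate models written in those variables and binary variables only, Vielma (2018) proves that the logarithmic model has nearly minimum size. Much smaller formulations exist for special data, such as the uniform interpolant of $x^2$ (Beach et al. 2022). To our knowledge, every published locally ideal formulation for a non-convex class with $\Omega(N)$ free parameters has size $\Omega(N)$.

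We give locally ideal formulations of sublinear size in two settings that motivate piecewise linear modeling. The first is concave costs, separable or not, under a mild bound on the spread of the data. The second is interpolation of a smooth function with nonsingular Hessian on a quasi-uniform, possibly unstructured, mesh. The size is optimal up to a logarithmic factor in the first setting for every fixed $n$, and in the second for $n\le2$. We also prove a linear lower bound for general univariate functions within the class of *faithful* formulations. This class contains the five locally ideal models of Vielma et al. (2010).

The closest earlier work concerns convex sets. Shitov (2014) and Kwan et al. (2022) obtain LP formulations of size $O(\sqrt N)$ for certain polygons and for random polytopes, and Black et al. (2026) obtain this bound for the virtual extension complexity of all polygons. From the first two papers we borrow the idea of arranging the data in a table and paying only for its rows and columns. Those constructions have no integer variables, and they need not control the vertices of the lifted polyhedron. Such control can be costly (Pashkovich and Weltge 2015), and it is the main difficulty here.

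Section 2 fixes the terminology, Section 3 presents the two models and Section 4 states their properties. Section 5 gives the lower bounds and Section 6 lists what remains open. All proofs are in Appendix EC.1.

## 2. Modeling with Blocks

We follow the framework of Jeroslow and Lowe (1984) and Vielma et al. (2010). Let $D\subset\mathbb R^n$ be a full-dimensional polytope and let $f:D\to\mathbb R$. Let $Q$ be a pointed polyhedron in variables $(x,z,\lambda,y)$ with $0\le y\le1$. For binary $y$, the *slice* of $Q$ at $y$ is the set of $(x,z)$ such that $(x,z,\lambda,y)\in Q$ for some $\lambda$. We call $Q$ a *formulation* of $f$ if the union of its slices is $\operatorname{epi}(f)$. It is locally ideal if $y$ is binary at all its vertices.

The *size* of $Q$ is its number of variables plus its number of constraints, including variable bounds. We write $C_n^+=\{(0,z):z\ge0\}$ for the vertical ray, $\Delta^I$ for the standard simplex in $\mathbb R^I$, and $|\cdot|$ for the Euclidean norm.

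**Definition 1 (Block).** A *block* is a nonempty pointed polyhedron $R$ with affine maps $X:R\to\mathbb R^{n+1}$ and $Y:R\to[0,1]^r$ such that $Y$ is binary at every vertex of $R$, and the linear part of $X$ maps the recession cone of $R$ onto $C_n^+$. Its slice at $y\in\{0,1\}^r$ is $X(Y^{-1}(y))$.

Adding the equations $(x,z)=X(\lambda)$ and $y=Y(\lambda)$ to $\lambda\in R$ gives a locally ideal formulation of the union of the slices. We combine blocks with the disjunctive construction of Balas (1979), but we leave its multipliers continuous and let the blocks share their binary variables.

**Lemma 1.** *Let $R_1,\dots,R_t$ be blocks of total size $s$.*

(a) *If all have $r$ binary variables, there is a block of size $O(s)$ with $r$ binary variables whose slice at each $y$ is the convex hull of their slices at $y$.*

(b) *If each has at most $r$ binary variables, there is a block of size $O(s)$ with $r+\lceil\log_2t\rceil$ binary variables whose nonempty slices are exactly those of $R_1,\dots,R_t$.*

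We call these blocks the *hull* and the *union* of $R_1,\dots,R_t$.

## 3. Mixed Integer Programming Models of Sublinear Size

### 3.1. Table model

This model requires a concave function $f=\min_{i=1}^N\ell_i$, with each $\ell_i$ affine. Let $u_0,\dots,u_{V-1}$ be the vertices of $D$. We call $\ell_i(u_j)-f(u_j)\ge0$ the *gap* of $\ell_i$ at $u_j$. The *spread* of $f$ is the least $b\ge1$ such that the ratio of any two positive gaps is at most $2^b$. If $D$ is fixed and rational and the coefficients of the $\ell_i$ are rationals of at most $B$ bits, then $b=O(B)$.

#### 3.1.1. Lookup polyhedron

For binary $k$ let $d(v,k)=\sum_{k_l=0}v_l+\sum_{k_l=1}(1-v_l)$, which is the $\ell_1$ distance when $v$ lies in the unit cube. Let $\mathcal K\subset\{0,1\}^p$ and $\mathcal G\subset\{0,1\}^q$ each have pairwise distances at least $5$. Consider a table with nearly constant rows, that is, with

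$$(2q+1)H_k\le a_{kg}\le(2q+2)H_k\qquad\forall k\in\mathcal K,\ g\in\mathcal G\tag{1}$$

for some $H_k>0$. Put $c_{kg}=a_{kg}-2qH_k\in[H_k,2H_k]$.

The *lookup polyhedron* has variables $v\in[0,1]^p$, $w\in[0,1]^q$, $t\in\mathbb R$ and $(\sigma_k,\eta_k)\in\mathbb R\times\mathbb R^q$ for $k\in\mathcal K$. Its constraints are

$$0\le\eta_{kl}\le\sigma_k,\qquad \sigma_k\ge1-d(v,k)\qquad\forall k,l\tag{2a}$$

$$\eta_{kl}\ge w_l-d(v,k),\qquad\sigma_k-\eta_{kl}\ge1-w_l-d(v,k)\qquad\forall k,l\tag{2b}$$

$$t\ge2q\sum_kH_k\sigma_k,\qquad t\ge2q\sum_kH_k\sigma_k+F_g\qquad\forall g\in\mathcal G,\tag{2c}$$

where $F_g$ and $d_{kg}$ abbreviate the linear expressions

$$F_g=\sum_kc_{kg}(\sigma_k-d_{kg}),\qquad d_{kg}=\sum_{g_l=0}\eta_{kl}+\sum_{g_l=1}(\sigma_k-\eta_{kl}).$$

Constraints (2a)–(2b) resemble the product linearization of McCormick (1976), but $\sigma_k$ has no upper bound. The resulting rays remove the edges between different rows, which (2c) could otherwise cut at fractional points.

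**Lemma 2.** *Every vertex of (2) has $(v,w)$ binary. For binary $(v,w)$ the feasible values of $t$ form an interval $[t^*,\infty)$ with $t^*\ge0$. Moreover, $t^*=a_{kg}$ if $(v,w)=(k,g)\in\mathcal K\times\mathcal G$, and $t^*=0$ if $v\notin\mathcal K$.*

#### 3.1.2. Complete model

Fix a prime $\pi\ge\max\{5,V\}$ and let $r_2=\lceil\frac12\log_2(N\log_2N)\rceil$ and $q=\pi r_2$. Starting at the smallest positive gap, cut the range of the positive gaps into intervals $[\theta,\theta\frac{2q+2}{2q+1})$. Put two functions $\ell_i$ in the same *class* if at every vertex of $D$ their gaps are both zero or lie in the same interval.

Split each class into rows of length $2^{r_2}$, repeating entries to fill its last row. Then repeat rows until their number is the next power of two, $2^{r_1}$ with $r_1\ge1$. Label the rows by the words $k\in\{0,1\}^{\pi r_1}$ that consist of $\pi$ equal segments, and the columns by the words $g\in\{0,1\}^{\pi r_2}$ of the same kind. Write $\ell_{kg}$ for the entries.

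For each vertex $u_j$ take the lookup polyhedron of the table $a_{kg}=\ell_{kg}(u_j)-f(u_j)$, with $\mathcal K$ the set of its nonzero rows. This table satisfies (1). Make it a block by setting

$$X_j=(u_j,\ f(u_j)+t),\qquad Y_j=(v,\ w,\ \tau^jv,\ \tau^jw),\tag{3}$$

where $\tau$ shifts the $\pi$ segments of a vector cyclically. The hull of these $V$ blocks is the *table model*, denoted Tab.

### 3.2. Translation model

This model requires a function $\phi$ that is $C^2$ near $D$ and has nonsingular Hessian on $D$. The Hessian may be indefinite. It also requires a triangulation $\mathcal P$ of $D$ that is *quasi-uniform*: for some $h$, every simplex has diameter at most $h$ and contains a ball of radius $\gamma h$, where $\gamma>0$ is fixed. We let $f$ interpolate $\phi$ at the vertices of $\mathcal P$, so $N=|\mathcal P|=\Theta(h^{-n})$.

The row of the table will select a convex polyhedron, and the column will select a translation of it. Each translation brings a different vertex of the polyhedron onto the graph of $f$.

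#### 3.2.1. Template

Let $\psi$ interpolate $s^2/2$ linearly between the integers and let $\Psi(\xi)=\sum_{i=1}^n\psi(\xi_i)$. For $g\in\mathbb Z^n$ the affine map

$$T_g(\xi,\zeta)=(\xi+g,\ \zeta+g\cdot\xi+|g|^2/2)$$

preserves $\operatorname{epi}(\Psi)$. Let $S_g$ be its linear part, and define the convex sets

$$C_1=\{\zeta\ge\|\xi\|_1/2\},\qquad C_2=\{\zeta\ge\|\xi\|_1/4\},\qquad E=\{\zeta\ge(|\xi|+|\xi|^2)/8\}.$$

For $G\subset\{-J,\dots,J\}^n$ and $a=(a_g)_{g\in G}$ with $a_g\in\mathbb R^{n+1}$, let

$$W(a)=\{(\xi,\zeta)\in\operatorname{epi}(\Psi):\|\xi\|_\infty\le J+1\}\cap\bigcap_{g\in G}T_g(a_g+C_2).\tag{4}$$

This polyhedron is given by $O((J+1)^n)$ inequalities with fixed left-hand sides and with right-hand sides affine in $a$.

**Lemma 3.** *There is an open ball $U\subset\mathbb R^{n+1}$, depending only on $n$, such that:*

(a) *If $a^1,\dots,a^K\in U^G$, then $\alpha$ is a unit vector at every vertex of $\{(\alpha,w):\alpha\in\Delta^K,\ w\in W(\sum_k\alpha_ka^k)\}$.*

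(b) *If $a\in U^G$ and $g\in G$, then $T_ga_g\in W(a)\subset T_ga_g+S_gE$.*

Part (a) is an instance of the formulations for polyhedra with a common constraint matrix studied by Jeroslow (1988) and Blair (1990). Let $2\varepsilon$ be the radius of $U$, and fix points $o^0,\dots,o^n$ at distance less than $\varepsilon$ from its center.

#### 3.2.2. Local model

Consider a set of simplices of $\mathcal P$ contained in a ball of radius $R\ge h$. Let $\rho=\sqrt{Rh}$, and let $\Lambda\ge1$ and the integer $L\ge1$ be constants that are fixed in the proof of Theorem 2.

Round the gradient of $f$ on each simplex to the lattice $\rho\mathbb Z^n$. Treat each of the $L^n$ cosets of $L\rho\mathbb Z^n$ separately, skipping those with no simplex. Within one coset the rounded gradients are $s_g=s_0+L\rho g$ for $g$ in a finite set $G\ni0$. Let $J=\max_{g\in G}\|g\|_\infty$.

List the simplices with rounded gradient $s_g$ as $P_{1g},\dots,P_{Kg}$, using repetitions to bring all lists to the length $K$ of the longest. Fix $x_g\in P_{1g}$ and let $v^0_{kg},\dots,v^n_{kg}$ be the vertices of $P_{kg}$. Write $\hat x=(x,f(x))$ and define

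$$\Phi(\xi,\zeta)=\Lambda\rho\,(\xi,\ s_0\cdot\xi+L\rho\zeta),\qquad a^{kj}_g=o^j+(\Phi S_g)^{-1}(\hat v^j_{kg}-\hat x_g).\tag{5}$$

For $j=0,\dots,n$ consider the block

$$\alpha\in\Delta^K,\qquad\beta\in\Delta^G,\qquad w\in W\Big(\sum_k\alpha_ka^{kj}\Big),\tag{6a}$$

$$X_j=\Phi w+\sum_g\beta_g(\hat x_g-\Phi T_go^j),\qquad Y=\Big(\sum_k\alpha_k\operatorname{bin}(k),\ \sum_g\beta_g\operatorname{bin}(g)\Big),\tag{6b}$$

where $\operatorname{bin}$ assigns distinct binary words of logarithmic length. The *local model* is the union, over the cosets, of the hull of these $n+1$ blocks.

#### 3.2.3. Complete model

Each simplex within distance $O(h)$ of the boundary of $D$ gets its own block of constant size. The remaining simplices are covered by balls whose radii are a small constant fraction of their distance to the boundary, and each ball gets a local model. The union of all these blocks is the *translation model*, denoted Tr. The cover is specified in the proof of Theorem 2.

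## 4. Properties of the Formulations

**Theorem 1.** *Let $f$ be a concave piecewise linear function on a polytope $D\subset\mathbb R^n$, with $N\ge2$ pieces and spread $b$. Then Tab is a locally ideal formulation of $f$ with $O(\log N)$ binary variables and size*

$$O\big(\sqrt{N\log N}+b^{n+1}\log^{n+2}N\big).$$

*The constants depend only on $n$ and the number of vertices of $D$. In particular, the size is $O(\sqrt{N\log N})$ if $b\le N^{1/(2n+3)}$.*

We call a locally ideal formulation *faithful* if no two of its vertices have the same $(x,z,y)$. The models DCC, DLog, Log, MC and Inc of Vielma et al. (2010) are faithful: at a vertex, $y$ identifies a piece, $x$ identifies a vertex of that piece, and these determine all other variables.

**Theorem 2.** *Let $f$ interpolate a $C^2$ function $\phi$ with nonsingular Hessian on a quasi-uniform triangulation of $D$ with $N\ge2$ simplices. Then Tr is a locally ideal formulation of $f$ with $O(\log N)$ binary variables. Its size is $O(\sqrt N)$ for $n=1$, $O(\sqrt N\log N)$ for $n=2$ and $O(N^{1-1/n})$ for $n\ge3$. The constants depend only on $\phi$, $D$ and $\gamma$. For generic $o^0,\dots,o^n$ the formulation is faithful.*

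By Proposition 1 and Theorem 4 of Vielma et al. (2010), both models are sharp and give the same LP bound as the standard models under any side constraints on $x$. Table 1 compares the sizes.

| Model | Functions | Size | Binaries |
|---|---|---|---|
| DCC, MC, Inc | as in Vielma et al. (2010) | $\Omega(N)$ | $\Theta(N)$ |
| DLog, Log | as in Vielma et al. (2010) | $\Omega(N)$ | $O(\log N)$ |
| Tab | concave, $b\le N^{1/(2n+3)}$ | $O(\sqrt{N\log N})$ | $O(\log N)$ |
| Tr, $n=1$ | as in Theorem 2 | $O(\sqrt N)$ | $O(\log N)$ |
| Tr, $n=2$ | as in Theorem 2 | $O(\sqrt N\log N)$ | $O(\log N)$ |
| Tr, $n\ge3$ | as in Theorem 2 | $O(N^{1-1/n})$ | $O(\log N)$ |

**Table 1** Sizes of locally ideal formulations on a fixed domain.

## 5. Lower Bounds

The first bound adapts the transcendence degree argument of Fiorini et al. (2012).

**Proposition 1.** *Let $D=[0,1]^n$. For infinitely many $N$ there are functions with real data as in Theorem 1 with $b=O(\log N)$, and functions as in Theorem 2, for which every formulation has size $\Omega(\sqrt N)$ and $\Omega(N)$ nonzero coefficients.*

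Counting parameters cannot give more than a square root. The next bound instead uses local idealness: binary variables keep the vertices apart when the function degenerates, so that facets have to merge.

**Theorem 3.** *For every even $N$ there is a continuous univariate piecewise linear function with $N$ pieces and rational data for which every faithful locally ideal formulation has at least $N/4$ inequalities.*

The theorem allows any number of auxiliary variables and any binary encoding. Hence, for arbitrary univariate functions, the locally ideal models of Vielma et al. (2010) have optimal worst-case size among faithful formulations, up to a constant factor. By Theorem 2, the same class contains formulations of size $O(\sqrt N)$ for univariate interpolants with $\phi''\ne0$.

## 6. Conclusions

Local idealness does not force linear size. Concave functions of moderate spread in any fixed dimension, and quasi-uniform interpolants with nonsingular Hessian in one or two variables, need only $\sqrt N$ variables and constraints up to a logarithmic factor.

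We have not tested the models computationally. Their constraint matrices are dense, as Proposition 1 requires in the worst case, and they may use a constant factor more binary variables than Log.

Three questions remain open. We do not know whether faithfulness can be dropped from Theorem 3, whether the dependence on the spread can be dropped from Theorem 1, or whether the exponent $1/2$ is attainable in Theorem 2 for $n\ge3$.

## Appendix

## EC.1. Proofs

### Proof of Lemma 1

(a) Write $R_j=\{\lambda:A_j\lambda\le b_j\}$ and consider

$$\theta\in\Delta^t,\qquad A_j\lambda^j\le\theta_jb_j\quad\forall j.$$

Let $X$ and $Y$ be the sums of the homogenized maps $X_j$ and $Y_j$. This polyhedron is the section by $\sum_j\theta_j=1$ of a product of pointed cones. Hence at each of its vertices one $\theta_j$ equals $1$, $\lambda^j$ is a vertex of $R_j$, and all other variables vanish. So $Y$ is binary there. The recession cone is the product of those of the $R_j$, so we have a block.

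An index with $\theta_j=0$ contributes an element of $C_n^+$ to $X$. It contributes zero to $Y$, because $Y_j$ is bounded. If $Y=y$ is binary, then $Y_j(\lambda^j/\theta_j)=y$ whenever $\theta_j>0$, since $y$ is an extreme point of the cube. Slices are closed under adding $C_n^+$, so the slice at $y$ is contained in the stated convex hull. The reverse inclusion is immediate.

(b) Pad each $Y_j$ with zeros, append distinct constant words of length $\lceil\log_2t\rceil$, and apply (a). □

### Proof of Lemma 2

Let $\mathcal B$ be the polyhedron in $(v,w,\sigma,\eta)$ given by the bounds on $v,w$ and by (2a)–(2b). Let $\Gamma=\{(\sigma,\eta)\in\mathbb R\times\mathbb R^q:0\le\eta_l\le\sigma\ \forall l\}$ and $\alpha_k=\max\{0,1-d(v,k)\}$. At most one $\alpha_k$ is positive. Recession directions of $\mathcal B$ keep $(v,w)$ fixed and move each $(\sigma_k,\eta_k)$ by an arbitrary element of $\Gamma$.

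*Step 1: on every bounded face of $\mathcal B$ we have $\sigma_k=\alpha_k$ for all $k$.* Fix $(v,w)$. If $\alpha_k=0$, the constraints of row $k$ say only that $(\sigma_k,\eta_k)\in\Gamma$. If $\alpha_k>0$, they say that $\sigma_k\ge\alpha_k$ and

$$\max\{0,\alpha_k+w_l-1\}\le\eta_{kl}\le\min\{\alpha_k,w_l\}+(\sigma_k-\alpha_k)\qquad\forall l.\tag{EC.1}$$

These intervals are nonempty when $\sigma_k=\alpha_k$. In both cases, a point with $\sigma_k>\alpha_k$ is therefore a point of $\mathcal B$ plus a nonzero recession direction. Such a point lies in no bounded face.

*Step 2: the vertices of $\mathcal B$.* The face $\sigma=0$ is the product of $[0,1]^q$ with $\{v\in[0,1]^p:d(v,k)\ge1\ \forall k\}$. At most one constraint $d(v,k)\ge1$ is tight at any point, so the vertices of the second factor lie on edges of the cube. On such an edge $d(\cdot,k)$ runs between consecutive integers. Hence these vertices are binary.

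Next consider a vertex with $\sigma_k=\alpha_k=\alpha>0$, so that all other rows vanish. Suppose $\alpha<1$ and put

$$v'=\frac{v-\alpha k}{1-\alpha},\qquad w'=\frac{w-\eta_k}{1-\alpha}.$$

Then $v'$ lies in the cube and $d(v',k)=1$, and $w'$ lies in the cube by (EC.1). The vertex is thus a proper convex combination of two points of $\mathcal B$. One is $(v',w',0,0)$. The other has $(v,w)=(k,\eta_k/\alpha)$, row $k$ equal to $(1,\eta_k/\alpha)$, and all other rows zero. This is impossible, so $\alpha=1$.

The vertex therefore lies in the face $\mathcal B_k$ on which $v=k$, $\sigma_k=1$ and the other rows vanish. On this face $\eta_k=w$, so $\mathcal B_k$ is a cube parametrized by $w$, and $w$ is binary. We denote this vertex by $\langle k,w\rangle$.

*Step 3: no $F_g$ has strictly opposite signs at the ends of a bounded edge of $\mathcal B$.* We have $F_g=0$ when $\sigma=0$, and $F_g=c_{kg}(1-d(w,g))$ at $\langle k,w\rangle$. The ends would thus be $\langle k,g\rangle$ and $\langle k',w\rangle$ with $d(w,g)\ge2$. If $k'=k$, they are nonadjacent vertices of the face $\mathcal B_k$. If $k'\ne k$, their midpoint has $\sigma_k=1/2$ and $\alpha_k=0$, contrary to Step 1.

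*Step 4: if $\sigma\ne0$, at most one $F_g$ is nonnegative.* Let $g\ne g'$. Each coordinate in which they differ contributes $\sigma_k$ to $d_{kg}+d_{kg'}$, so this sum is at least $5\sigma_k$. Since $H_k\le c_{kg},c_{kg'}\le2H_k$,

$$F_g+F_{g'}\le\sum_kH_k(4\sigma_k-d_{kg}-d_{kg'})\le-\sum_kH_k\sigma_k<0.$$

*Step 5: the vertices of (2).* Polyhedron (2) is the epigraph over $\mathcal B$ of

$$\Theta=2q\sum_kH_k\sigma_k+\max\{0,\max_gF_g\}.$$

Let $\chi\in\mathcal B$ lie below one of its vertices. Then $\Theta$ is not affine on any segment of $\mathcal B$ that has $\chi$ in its interior.

If $\sigma=0$ at $\chi$, then $\chi$ is a vertex of $\mathcal B$, because $\Theta$ vanishes on the face $\sigma=0$. Otherwise, by Step 4, either $\Theta$ is affine near $\chi$, or one $F_g$ vanishes at $\chi$ and the others are negative. In the first case $\chi$ is a vertex of $\mathcal B$. In the second it is a vertex of $\mathcal B\cap\{F_g=0\}$. It is then a vertex of $\mathcal B$, or it lies inside an edge along which $F_g$ changes sign. By Step 3 such an edge is unbounded, so $(v,w)$ is constant along it and equals its value at a vertex of $\mathcal B$. In every case $(v,w)$ is binary by Step 2.

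*Step 6: the values.* For binary $(v,w)$, row $k$ ranges over $(1,w)+\Gamma$ if $v=k$, and over $\Gamma$ otherwise. On $\Gamma$ we have $d_{kg}\le q\sigma_k$, so every right-hand side in (2c) is nonnegative on $\Gamma^{\mathcal K}$. Hence $\Theta\ge0$, and $\Theta$ is minimized when every row is at the apex of its cone. The minimum is $0$ if $v\notin\mathcal K$. At $(k,g)$ it is $2qH_k+c_{kg}=a_{kg}$. □

### Proof of Theorem 1

Distinct row labels, and distinct column labels, are at distance at least $\pi\ge5$. By Lemma 2 the maps (3) define blocks, so Tab is locally ideal by Lemma 1(a).

Suppose that blocks $j\ne j'$ both have nonempty slices at a binary $y$. The first two components of $y$ give a common binary $(v,w)$, and the last two show that $\tau^{j-j'}$ fixes $v$ and $w$. Since $\pi$ is prime and $0<|j-j'|<\pi$, each of $v$ and $w$ consists of $\pi$ equal segments. So $(v,w)$ is a table position $(k,g)$.

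At $y=(k,g,k,g)$, Lemma 2 shows that block $j$ has slice $(u_j,\ell_{kg}(u_j))+C_n^+$ for every $j$, including those $j$ for which row $k$ is zero. The convex hull of these slices is $\{(x,z):x\in D,\ z\ge\ell_{kg}(x)\}$. Every $\ell_i$ occurs in the table, so the union of these sets is $\operatorname{epi}(f)$. At any other $y$ at most one block has a nonempty slice, and that slice lies in $(u_j,f(u_j))+C_n^+\subset\operatorname{epi}(f)$. Thus Tab is a formulation of $f$.

There are $O(qb)$ gap intervals. The class of an affine function is determined by its position relative to $O(Vqb)$ hyperplanes in the $(n+1)$-dimensional space of affine functions. Hence there are $O((qb)^{n+1})$ classes, and

$$2^{r_1}=O\big(N2^{-r_2}+(qb)^{n+1}\big).$$

Each block has size $O(q2^{r_1}+2^{r_2})$. Since $q=O(\log N)$ and $2^{r_2}=\Theta(\sqrt{N\log N})$, the size bound follows. Finally $2^{r_1}\le2N$, so the number of binary variables is $2\pi(r_1+r_2)=O(\log N)$. □

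### Proof of Lemma 3

Consider points $a=(a',a'')\in\mathbb R^n\times\mathbb R$ with

$$\|a'\|_1/2<a''<1/20.\tag{EC.2}$$

For each basis of the inequality system of $C_1\cap(a+C_2)$, the basic solution and all its slacks are linear functions of $a$. Choose an open ball $U$ inside (EC.2) on which each of these finitely many slacks is identically zero or never zero. Then for $\bar a\in U$, every vertex of $C_1\cap(\bar a+C_2)$ has the form $\omega(\bar a)$, where $\omega$ is linear and $\omega(a)$ is a vertex of $C_1\cap(a+C_2)$ for all $a\in U$.

If $(\xi,\zeta)\in C_1$ is not in the interior of $a+C_2$, then $\|\xi\|_1/2\le a''+\|\xi-a'\|_1/4$, and so

$$\|\xi\|_1\le6a''<1/2.\tag{EC.3}$$

The only vertex of $C_1$ is the origin, which is not in $a+C_2$. Hence $\omega(a)$ lies on the boundary of $a+C_2$ and satisfies (EC.3).

We have $\operatorname{epi}(\Psi)\subset C_1$, with equality over $\|\xi\|_\infty\le1$. By (EC.3), on $\operatorname{epi}(\Psi)$ the constraints of $T_g(a_g+C_2)$ can be tight or violated only over the set $O_g=\{\xi:\|\xi-g\|_1<1/2\}$. These open sets are disjoint. Over $O_g$, the polyhedron $W(a)$ coincides with $T_g(C_1\cap(a_g+C_2))$.

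(a) Let $(\alpha,w)$ be a vertex. Then $w$ is a vertex of $W(\bar a)$, where $\bar a=\sum_k\alpha_ka^k\in U^G$. If $w$ lies over no $O_g$ with $g\in G$, put $w^k=w$. Otherwise $w=T_g\omega(\bar a_g)$ for some $g$ and $\omega$, and we put $w^k=T_g\omega(a^k_g)$. In both cases $w^k\in W(a^k)$ and $(\alpha,w)=\sum_k\alpha_k(e^k,w^k)$, where $e^k$ is the $k$th unit vector. So $\alpha$ is a unit vector.

(b) The point $a_g$ lies in $C_1\cap(a_g+C_2)$ and over $O_0$, so $T_ga_g\in W(a)$. Now let $T_g(a_g+(\xi,\zeta))\in W(a)$. Then $\zeta\ge|\xi|/4$, which gives $(\xi,\zeta)\in E$ when $|\xi|\le1$. When $|\xi|\ge1$ we use $\Psi\ge|\cdot|^2/2$ and $|a_g'|\le1/10$ to get

$$\zeta\ge(0.9|\xi|)^2/2-1/20\ge|\xi|^2/4\ge(|\xi|+|\xi|^2)/8.\qquad\square$$

### Proof of Theorem 2

The constants $A_i$ and $R_0$ below depend only on $\phi$, $D$ and $\gamma$. We may assume that $h$ is small, since otherwise $N$ is bounded and every simplex can be given its own block.

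*Step 1: estimates.* The Hessian is continuous and nonsingular on the compact convex set $D$. So there is $R_0>0$ such that

$$|x-x'|\le A_0|\nabla\phi(x)-\nabla\phi(x')|\qquad\text{for }x,x'\in D,\ |x-x'|\le2R_0.\tag{EC.4}$$

Let $x\in P\in\mathcal P$. On $P$, the difference between $f$ and the tangent of $\phi$ at $x$ is affine, and it is $O(h^2)$ at the vertices. Since $P$ contains a ball of radius $\gamma h$, the gradient of $f$ on $P$ is within $O(h)$ of $\nabla\phi(x)$.

Consider a local model with $h\le R\le R_0$, so that $h\le\rho\le R$. For $x\in P_{kg}$ we obtain $|\nabla\phi(x)-s_g|=O(\rho)$. Integrating along segments gives

$$|f(x+\xi)-f(x)-s_g\cdot\xi|\le A_1(\rho|\xi|+|\xi|^2)\qquad\text{for }x\in P_{kg},\ x+\xi\in D.\tag{EC.5}$$

By (EC.4), all of $P_{1g},\dots,P_{Kg}$ lie within $A_2\rho$ of $x_g$, so $K=O((\rho/h)^n)$. All rounded gradients lie within $O(R)$ of $s_0$, so $J=O(R/\rho)$. None of these constants depends on $\Lambda$ or $L$.

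*Step 2: choice of $\Lambda$.* We have

$$\Phi S_g(\xi,\zeta)=\Lambda\rho\,(\xi,\ s_g\cdot\xi+L\rho\zeta).\tag{EC.6}$$

By (EC.5) and (EC.6), $|(\Phi S_g)^{-1}(\hat v^j_{kg}-\hat x_g)|\le A_3/\Lambda$ for all $L\ge1$. Fix $\Lambda\ge\max\{1,A_3/\varepsilon\}$, so that all $a_g^{kj}$ lie in $U$. Polyhedron (6a) is the product of a simplex with the polyhedron of Lemma 3(a). So $\alpha$ and $\beta$ are unit vectors at its vertices, and (6) is a block.

*Step 3: choice of $L$, and the slices.* If $Y$ is binary, then $\alpha$ and $\beta$ are unit vectors, with indices $k$ and $g$ say. The slice of block $j$ is then $\hat x_g+\Phi(W(a^{kj})-T_go^j)$. By (5) and Lemma 3(b), it contains $\hat v_{kg}^j$ and is contained in $\hat v^j_{kg}+\Phi S_gE$. By (EC.6),

$$\Phi S_gE=\Big\{(\xi,\ s_g\cdot\xi+\zeta):\ \zeta\ge\tfrac L8\rho|\xi|+\tfrac L{8\Lambda}|\xi|^2\Big\}.$$

Fix $L\ge8A_1\Lambda$. The slice of the hull contains the epigraph of $f$ over $P_{kg}$. Since $E$ is convex, each of its points lies in $\hat x+\Phi S_gE$ for some $x\in P_{kg}$. By (EC.5), such a point is in $\operatorname{epi}(f)$ provided that its projection to $\mathbb R^n$ lies in $D$.

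The projection of the slice of each block has diameter $O(\Lambda\rho(J+1))=O(R)$ and contains a vertex of $P_{kg}$. So the proviso holds if the center of the ball is at distance at least $A_4R$ from the boundary of $D$, for a suitable $A_4\ge1$. For such a ball, the slices of the local model lie in $\operatorname{epi}(f)$ and cover it over the given simplices. The local model has size

$$O\big(K+(J+1)^n\big)=O\big((R/h)^{n/2}\big).$$

*Step 4: the cover.* There are $O(h^{1-n})$ simplices at distance less than $2A_4h$ from the boundary. Each gets its own block, namely the epigraph of $f$ over it.

To any other simplex, at distance $\delta$ from the boundary, assign the largest $R\in\{2h,4h,8h,\dots\}$ with $R\le\min\{\delta/A_4,R_0\}$. For each $R$ choose a maximal $R/2$-separated set of points in the simplices assigned to it. Each of these simplices lies in a ball of radius $R$ around one of the points, and these balls meet the condition of Step 3.

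The points lie within $O(R)$ of the boundary unless $R>R_0/2$, so there are $O(R^{1-n})$ of them. By Lemma 1(b), Tr is a locally ideal formulation of $f$ with $O(\log N)$ binary variables and size

$$O\Big(h^{1-n}+h^{-n/2}\sum_RR^{1-n/2}\Big).$$

This is $O(h^{-1/2})$ for $n=1$, $O(h^{-1}\log(1/h))$ for $n=2$ and $O(h^{1-n})$ for $n\ge3$. Since $N=\Theta(h^{-n})$, these are the stated bounds.

*Step 5: faithfulness.* Within one block, $(X,Y)$ determines the vertex. It remains to separate vertices with the same $(k,g)$ in different blocks of one hull. By the proof of Lemma 3, such a vertex of block $j$ has

$$X_j=\hat x_g+\Phi(w-T_go^j),$$

where $w$ is a vertex of the first set in (4), or $w=T_{g'}\omega(a_{g'}^{kj})$ for some $g'$ and $\omega$. So $X_j$ is one of finitely many affine functions of $o^j$.

Such a function is constant only if $\omega=S_{g-g'}$. In that case $\omega(a)$ lies both on the vertical line through $a$ and on the boundary of $a+C_2$. Hence $\omega$ is the identity, $g'=g$ and $X_j=\hat v_{kg}^j$. These points are distinct for distinct $j$. Every other coincidence confines $(o^0,\dots,o^n)$ to one of finitely many proper affine subspaces, which a generic choice avoids. □

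### Proof of Proposition 1

The slices of a formulation are finitely many polyhedra defined over the field $\mathbb F$ generated by its coefficients. A formulation of size $s$ has $O(s^2)$ coefficients. It therefore suffices to force $\mathbb F$ to have transcendence degree $\Omega(N)$.

For Theorem 1, choose algebraically independent $t_i\in[\frac i{N+2},\frac{i+1/2}{N+2}]$ and let $\ell_i(x)=t_i^2-2t_ix_1$. Each $\ell_i$ defines a piece, and the positive gaps lie between $\Omega(N^{-2})$ and $1$. Some slice meets the graph of piece $i$ in an $n$-dimensional set, which lies in the boundary of that slice. The hyperplane $z=\ell_i(x)$ is then the affine hull of a face of the slice, so $t_i\in\mathbb F$.

For Theorem 2, let $\phi(x)=|x|^2$. Perturb the interior vertices of a uniform grid triangulation slightly, so that their $\Omega(N)$ coordinates are algebraically independent. Since $f\ge\phi$ and $\phi$ is strictly convex, each lifted vertex is an extreme point of $\operatorname{conv}(\operatorname{epi}(f))$. It is therefore a vertex of a slice, and its coordinates lie in $\mathbb F$. □

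### Proof of Theorem 3

*Step 1: a dual description.* Let $H$ be a finite set. Call a subspace $W\subset\mathbb R^H$ *separating* if it contains the constants and its $\{0,1\}$-valued members separate the points of $H$. For $c\in H$, let $d_c$ be the sum of all $\{0,1\}$-valued members that vanish at $c$. It vanishes at $c$ and is at least $1$ elsewhere.

Let $P(W)=\{s\in W:s\ge0,\ \sum_cs(c)=1\}$ and let $m(W)$ be its number of vertices. Because of the functions $d_c$, distinct points of $H$ are zeros of distinct sets of vertices of $P(W)$. Hence $|H|\le2^{m(W)}$.

For nonnegative $x\in W$, let $\kappa(W,x)$ be the number of vertices of $P(W)$ that vanish wherever $x$ does. Consider the statement

> $\mathcal S(M,t)$: every set of $M$ positive rationals is the set of positive values of a nonnegative function $x$ in some separating space $W$ with $m(W)+\kappa(W,x)\le t$.

*Step 2: from formulations to $\mathcal S$.* Let $A$ be a set of $M=N/2$ positive rationals. Let $f_A(x)$ be the distance from $x$ to $A\cup\{0\}$, on the domain $[0,\max A]$. This function has $N$ pieces. Suppose it has a faithful locally ideal formulation $Q$ with at most $m$ inequalities.

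The vertices of $Q$ project into $\operatorname{epi}(f_A)$. Its recession directions keep $y$ fixed, and so they project into $C_1^+$. Hence $z=0$ defines a face $Q_0$, on whose vertex set $H$ the variable $x$ takes exactly the values $A\cup\{0\}$. Vertices in $H$ with the same $y$ have the same $x$, since slices are convex. By faithfulness, $y$ separates the points of $H$.

Project $Q_0$ along the linear span of its recession cone, on which $x$ and $y$ vanish. This only deletes the inequalities that are not constant along that span, since adding a large multiple of a relative interior ray satisfies all of them. The result is a polytope with at most $m$ facets. Its vertex set is still $H$, because the points of $H$ have distinct binary $y$.

The affine functions on this polytope form a separating space $W\subset\mathbb R^H$ that contains $x$. The vertices of $P(W)$ are the normalized slacks of the facets, so $\kappa(W,x)\le m(W)\le m$. Thus, if every $f_A$ has such a formulation, then $\mathcal S(M,2m)$ holds.

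We show below that $\mathcal S(M,t)$ implies $\mathcal S(M-1,t-1)$ for $M\ge2$. Since $\mathcal S(1,t)$ requires $t\ge1$, it follows that $2m\ge M$, which proves the theorem.

*Step 3: passing to a limit.* Assume $\mathcal S(M,t)$ and let $A$ consist of $M-1$ positive rationals. For large integers $\nu$, take $W^\nu$ and $x^\nu$ for the set $A\cup\{1/\nu\}$. Since $|H|\le2^t$, we can pass to a subsequence along which:

- the set $H$, the dimension of $W^\nu$ and the $\{0,1\}$-valued members of $W^\nu$ are fixed;
- $W^\nu$ converges to a subspace $W$, and $x^\nu$ converges to some $x\in W$;
- the vertices $s_1^\nu,\dots,s_\mu^\nu$ of $P(W^\nu)$ are fixed in number and converge to $s_1,\dots,s_\mu$;
- the zero sets of $x^\nu$ and of each $s_j^\nu$ are fixed.

Then $W$ is separating and the set of positive values of $x$ is $A$. The zero set $Z'$ of $x$ strictly contains the zero set $Z$ of $x^\nu$. We claim that

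$$P(W)=\operatorname{conv}\{s_1,\dots,s_\mu\},\qquad\{s\in P(W):s(c)=0\}=\operatorname{conv}\{s_j:s_j^\nu(c)=0\}\quad\forall c\in H.\tag{EC.7}$$

The inclusions from right to left are clear. For $s\in P(W)$ choose $r^\nu\in W^\nu$ with $r^\nu\to s$. For suitable $\epsilon_\nu\to0$ the functions $r^\nu+\epsilon_\nu$ are nonnegative. After normalization they are convex combinations of the $s_j^\nu$, and the first identity follows in the limit. If $s(c)=0$, the same argument with $r^\nu-r^\nu(c)+\epsilon_\nu d_c$, which vanishes at $c$, gives the second.

*Step 4: counting.* By (EC.7), each vertex of $P(W)$ equals $s_j$ for at least one $j$. Call it *merged* if there is more than one such $j$. At most $\mu-m(W)$ vertices are merged. If $s_j$ is a vertex that is not merged and $s_j(c)=0$, the second identity in (EC.7) forces $s_j^\nu(c)=0$. Hence

$$\kappa(W,x)\le\mu-m(W)+\big|\{j:s_j^\nu\text{ vanishes on }Z'\}\big|.$$

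The function $x^\nu$ is a nonnegative combination of those $s_j^\nu$ that vanish on $Z$, and it is positive on $Z'\setminus Z$. So one of them does not vanish on $Z'$, and the last term is at most $\kappa(W^\nu,x^\nu)-1$. Therefore

$$m(W)+\kappa(W,x)\le\mu+\kappa(W^\nu,x^\nu)-1\le t-1,$$

which is $\mathcal S(M-1,t-1)$. □
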